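\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Capture Criterion\\ in the Two-Module Access Contest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the access contest of Drousiotis, Spirakis and Nikoletseas, a less valuable representation can be the likelier one to reach conscious access, provided it is cheap enough to amplify. Their criterion for two modules says that this happens exactly when an amplification advantage, evaluated at even odds, exceeds the gap in values. It assumes that the advantage is a nondecreasing function.

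We prove the criterion in two short paragraphs and without that assumption. The intermediate value theorem produces one equilibrium with the predicted favourite. There is no other, because the contest is a zero-sum game in disguise. We assume positive benefits, marginal costs that increase continuously and strictly from zero to infinity, and payoffs that are strictly concave in own effort.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

What reaches awareness is not always what matters most. A minor worry can crowd out an important task simply because it takes less effort to keep in mind. Drousiotis, Spirakis and Nikoletseas~\cite{dsn} model this by letting internal modules pay to amplify their representations, with a logit rule allocating a single broadcast slot. They speak of \emph{capture} when the module with the lower value is the more likely winner.

Their central result on this question, and the subject of this paper, is the if-and-only-if capture criterion for two modules \cite[Theorem~4.3]{dsn}. Its proof identifies the interior equilibria with the roots of a scalar function. It then locates all roots in the capture region by showing that the function is increasing there, which is where a monotonicity hypothesis enters.

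We show that the roots need not be studied. The game cannot have two equilibria, for a reason unrelated to the logit formula. It is therefore enough to exhibit one equilibrium and see which module it favours.

\subsection{Relevant Work}

The closest work is~\cite{dsn}, which contains the only earlier proof of the criterion that we know. The model, the criterion, and the use of inverse marginal costs with the intermediate value theorem all come from that paper.

In economic terms, the game is a difference-form contest with a head start. Such games go back to the tournaments of Lazear and Rosen~\cite{lr} and the logistic success function of Hirshleifer~\cite{hirshleifer}; Baik~\cite{baik} studies asymmetric two-player versions. Treating winning probabilities as the unknowns, as we do, is a familiar device in contest theory~\cite{ch,fw}.

Our uniqueness argument is the classical interchangeability of saddle points, applied to a game that is strategically zero-sum in the sense of Moulin and Vial~\cite{mv}. Hwang and Rey-Bellet~\cite{hr} discuss contests as examples of such games. Sandomirskiy and Wincelberg \cite[Proposition~4.1]{sw} prove more for two-player contests: a strict pure equilibrium is the only coarse correlated equilibrium. We claim no novelty for this argument. Our observation is that it makes the monotonicity analysis in~\cite{dsn}, and the hypothesis behind it, unnecessary. None of the cited results is used in the proofs below.

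\subsection{Contributions}

We work with two modules, positive benefits, marginal costs rising continuously and strictly from zero to infinity, and strict concavity in own effort.

\begin{enumerate}
\item We give a short, self-contained proof of the capture criterion, including its boundary case and its uniqueness claim (Theorem~\ref{thm:main}). Remark~\ref{rem:zero} covers the degenerate case of a zero benefit.

\item The same proof gives a stronger statement. The amplification advantage need not be monotone, the costs need not be strongly convex, and the equilibrium is unique among all pure equilibria, capturing or not.
\end{enumerate}

\section{The Access Contest}

\subsection{Modules, scores, and access}

Modules $1$ and $2$ have values $v_1>v_2$, and we write $\delta:=v_1-v_2$. Module $i$ picks an effort $e_i\ge0$, which gives it the score $s_i=v_i+e_i$. For a fixed competition intensity $\beta>0$, it wins the slot with probability
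\[
\sigma_i(e)=\frac{\exp(\beta s_i)}{\exp(\beta s_1)+\exp(\beta s_2)}\in(0,1).
\]
Thus $\sigma_1+\sigma_2=1$, and $\sigma_2-\frac12$ has the sign of $s_2-s_1=e_2-e_1-\delta$.

\subsection{Costs and payoffs}

With benefit $B_i$ and cost function $c_i$, module $i$ has payoff $u_i(e)=B_i\sigma_i(e)-c_i(e_i)$. By an \emph{equilibrium} we always mean a pure-strategy Nash equilibrium. It is \emph{interior} if both efforts are positive, and \emph{capturing} if $\sigma_2>\frac12$.

\begin{assumption}[Benefits and costs]\label{ass:costs}
For $i=1,2$, we have $B_i>0$, and $c_i'$ is continuous and strictly increasing on $[0,\infty)$, with $c_i'(0)=0$ and $c_i'(x)\to\infty$ as $x\to\infty$.
\end{assumption}

\begin{assumption}[Concavity]\label{ass:concave}
Each $u_i$ is strictly concave in $e_i$ for every fixed effort of the other module.
\end{assumption}

In \cite[Section~4]{dsn} the costs are $C^2$ with $c_i'(0)=0$ and $c_i''\ge m_i>0$, which implies our conditions on $c_i$. Assumption~\ref{ass:concave} is a standing assumption there too. Differentiating the payoff gives
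\begin{equation}\label{eq:marginal}
\frac{\partial u_i}{\partial e_i}(e)=\beta B_i\,\sigma_1(e)\sigma_2(e)-c_i'(e_i).
\end{equation}

\section{Capture in the Two-Module Case}

\subsection{The criterion without monotonicity}

\begin{definition}[Amplification advantage~\cite{dsn}]
For $0\le q\le\frac14$, let $\psi_i(q)$ be the effort satisfying $c_i'(\psi_i(q))=\beta B_iq$, and put $A(q):=\psi_2(q)-\psi_1(q)$.
\end{definition}

By Assumption~\ref{ass:costs}, each $\psi_i$ is well defined, continuous, and positive for $q>0$.

\begin{theorem}[Capture criterion]\label{thm:main}
Under Assumptions~\ref{ass:costs} and~\ref{ass:concave}, the two-module contest has exactly one equilibrium $e^\star$. It is interior, and
\begin{equation}\label{eq:sign}
\sgn\bigl(\sigma_2(e^\star)-\tfrac12\bigr)=\sgn\bigl(A(\tfrac14)-\delta\bigr).
\end{equation}
In particular, a capturing interior equilibrium exists if and only if $A(\frac14)>\delta$, and it is then unique. If $A(\frac14)=\delta$, the equilibrium has $\sigma_1=\sigma_2=\frac12$.
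\end{theorem}

\begin{proof}
\emph{One equilibrium.} For $p\in[0,1]$, let $e(p)$ be the profile with efforts $\psi_i\bigl(p(1-p)\bigr)$, and let $T(p):=\sigma_2(e(p))$. The continuous function $T(p)-p$ is positive at $0$, is negative at $1$, and has the sign of $A(\frac14)-\delta$ at $\frac12$. By the intermediate value theorem, it has a zero $p^\star\in(0,1)$ such that $p^\star-\frac12$ has that same sign. The profile $e^\star:=e(p^\star)$ is interior and has $\sigma_2(e^\star)=p^\star$, so it satisfies~\eqref{eq:sign}. Since $c_i'(e_i^\star)=\beta B_i\,p^\star(1-p^\star)$, both derivatives~\eqref{eq:marginal} vanish at $e^\star$. By concavity, $e^\star$ is an equilibrium.

\emph{No other.} Module $1$ maximises, and module $2$ minimises, the single function
\[
\Phi(e_1,e_2):=\frac{u_1(e)}{B_1}+\frac{c_2(e_2)}{B_2}
=1-\frac{u_2(e)}{B_2}-\frac{c_1(e_1)}{B_1}.
\]
Hence any two equilibria $(x,y)$ and $(x',y')$ satisfy
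\[
\Phi(x,y)\ge\Phi(x',y)\ge\Phi(x',y')\ge\Phi(x,y')\ge\Phi(x,y),
\]
and equality holds throughout. So $x'$ is also a best response to $y$, and $y'$ is also a best response to $x$. Strict concavity gives $x'=x$ and $y'=y$.
\end{proof}

\begin{remark}[Interpretation]
The number $T(p)$ is the access probability that module $2$ obtains when both modules set their efforts as if that probability were $p$. The theorem says that a single trial at $p=\frac12$ decides the contest. Whichever module comes out ahead when both expect even odds is also ahead in equilibrium.
\end{remark}

\begin{remark}[A nonmonotone advantage]\label{rem:example}
Theorem~4.3 of~\cite{dsn} assumes that $A$ is nondecreasing, in which case $A(\frac14)=\max A$. In general it is $A(\frac14)$, and not the maximum, that matters. Take $\beta=B_1=B_2=1$, $c_1(x)=x^2$ and $c_2(x)=\frac12x^2+\frac83x^3$. Both assumptions hold, since $c_i''\ge1$ and
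$|\partial^2\sigma_i/\partial e_i^2|=\sigma_1\sigma_2|1-2\sigma_i|\le\frac14$. Here
\[
A(\tfrac3{32})=\tfrac1{16}-\tfrac3{64}=\tfrac1{64},
\qquad
A(\tfrac14)=\tfrac18-\tfrac18=0.
\]
For $0<\delta<\frac1{64}$ we have $\max A>\delta$, yet there is no capture.
\end{remark}

\begin{remark}[Zero benefits]\label{rem:zero}
The model of~\cite{dsn} also permits $B_i=0$. The first half of the proof then goes through with $\psi_i\equiv0$, except that $e_i^\star=0$. Uniqueness is immediate: module $i$ must choose zero effort, and its rival has only one best response to that. So every conclusion of Theorem~\ref{thm:main} remains true except interiority. If $B_2=0$, then $A(\frac14)\le0<\delta$, and \cite[Theorem~4.3]{dsn} holds as written. If $B_1=0$, no equilibrium is interior, and that theorem holds once the word ``interior'' is deleted.
\end{remark}

\subsection{Quadratic costs}

The threshold of \cite[Corollary~4.5]{dsn} follows by substitution.

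\begin{corollary}[Threshold in the competition intensity]
Let $c_i(x)=\gamma_ix^2/2$ with $\gamma_i>0$, let $B_i=v_i>0$, and suppose that Assumption~\ref{ass:concave} holds at the given $\beta$. Put $a:=v_2/\gamma_2-v_1/\gamma_1$. The unique equilibrium is capturing if $\beta a>4\delta$, has $\sigma_1=\sigma_2$ if $\beta a=4\delta$, and favours module $1$ if $\beta a<4\delta$.
\end{corollary}

\begin{proof}
We have $\psi_i(q)=\beta v_iq/\gamma_i$, so $A(\frac14)=\beta a/4$. Apply Theorem~\ref{thm:main}.
\end{proof}

The sign of $a$ needs no separate treatment, even though $A$ is decreasing when $a<0$.

\section{Discussion}

The proof in~\cite{dsn} shows that the score gap $\Delta=s_1-s_2$ of every interior equilibrium is a root of
\[
H(\Delta)=\Delta-\delta+A\!\left(\frac{1}{4\cosh^2(\beta\Delta/2)}\right).
\]
It differentiates the inner function, uses the monotonicity of $A$ to show that $H$ increases on $(-\infty,0]$, and computes the limit of $H$ at $-\infty$. It then determines the roots on that half-line in each of three cases, and checks that roots give equilibria.

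Our equation $T(p)=p$ is the same consistency condition written in terms of the access probability, but we ask much less of it. We never show that an equilibrium must satisfy it, and we never count or exclude its solutions. We need one solution, and continuity on $[0,1]$ supplies it. The hyperbolic formula, its derivative, the limit at infinity and the monotonicity of $H$ all drop out, along with the hypothesis on $A$. One chain of four inequalities then yields both uniqueness and the ``only if'' direction.

\section{Conclusion}

Under Assumptions~\ref{ass:costs} and~\ref{ass:concave}, the two-module access contest has one equilibrium, and its favourite is determined by the sign of $A(\frac14)-\delta$. The proof needs only the intermediate value theorem and the fact that the two modules optimise the same function in opposite directions.

\subsection{Limitations and Future Work}

The argument is specific to two modules, and we do not revisit the results of~\cite{dsn} on $M$-module equilibria, computation or general access mechanisms. It also relies on concavity in own effort, which fails for fixed costs and benefits once $\beta$ is large enough. Capture with three or more modules, and capture in mixed equilibria under very sharp competition, are natural next questions.

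\end{document}
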